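# A Large-update Interior-point Algorithm for Monotone Symmetric Cone Linear Complementarity Problems with One Factorization per Update

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a randomized large-update method for monotone linear complementarity problems over a symmetric cone of rank $r$. It starts in a wide neighborhood of the central path and reduces the duality gap by any fixed factor with a single Newton matrix. If the irreducible factors of the cone have dimension at most $d$, the expected number of right-hand sides solved with this matrix is $O(\min\{\sqrt{rd}\log r,\,r\})$. For the orthant and other cones with bounded $d$, the method thus needs $O(\log\frac r\epsilon)$ factorizations and $O(\sqrt r\log r\log\frac r\epsilon)$ solves in expectation. Up to the factor $\log r$, the number of solves per update is optimal among methods that access the problem only through the current Newton matrix. For sparse problems on $R^n_+$ with a given separator tree of width $\tau$, an update takes $\tilde O(n\tau^{\omega-1})$ operations in expectation. All operation counts assume exact real arithmetic.

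**Keywords** Monotone linear complementarity problem · Interior-point algorithms · Large-update methods · Euclidean Jordan algebra · Randomized coordinate methods

**Mathematics Subject Classification (2020)** 90C51 · 90C33 · 90C60

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r\ge2$, with cone of squares $\mathcal K$. Let $q\in\mathcal J$, and let $M$ be a linear operator with $\langle u,Mu\rangle\ge0$ for all $u$. The monotone symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{SCLCP}$$

A large-update interior-point method (IPM) reduces the barrier parameter by a constant factor in each outer iteration. Peng et al. [22] and Bai et al. [1] showed that suitable kernel functions bring the number of inner iterations down to $O(\sqrt r\log r)$ for linear optimization (LO). Lesaja and Roos [19] and Kheirfam [18] obtained this bound for SCLCP. Each inner iteration has a new Newton matrix, so these methods perform $O(\sqrt r\log r\log\frac r\epsilon)$ factorizations. Small-update methods perform $O(\sqrt r\log\frac r\epsilon)$.

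A factorization usually costs much more than a solve with the computed factors, and it is natural to reuse it. The correctors of Mehrotra [21] and Gondzio [12] do so with success in practice. The quasi-Newton steps analyzed by Gondzio and Sobral [13] also do so, at the price of weaker iteration bounds. Karmarkar's partial updating [17] replaces refactorization on the orthant by $O(r)$ rank-one corrections for each constant reduction of the gap. Xiong and Freund [25] showed that rescaling at a central point improves the conditioning of first-order methods.

Another line of work maintains the inverse through data structures designed for one class of matrices. Cohen et al. [5] solved dense LO in the current matrix multiplication time. The recent preprint [26] continues this work and reduces an iteration to a fixed-point equation of the kind used below. For LO of treewidth $\tau$, Dong et al. [8] need $\tilde O(n\tau^2)$ operations per digit of accuracy, and Gu and Song [14] need $\tilde O(n\tau^{(\omega+1)/2})$. Here $\omega\ge2$ is an exponent for matrix multiplication and inversion, and $\tilde O$ hides powers of $\log n$.

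We ask how many solves a large update needs when the Newton matrix is not changed at all. Let $d$ bound the dimensions of the irreducible factors of $\mathcal K$. For a start in a wide neighborhood of the central path, we prove the following.

1. One Newton matrix and $O(\min\{\sqrt{rd}\log r,r\})$ solves in expectation suffice for a large update (Theorem 12). For bounded $d$, the number of solves has the same order as in [18], while the number of factorizations falls to $O(\log\frac r\epsilon)$. Any method of factorization may be used.
2. On $R^n_+$, an update takes one inversion and $O(n^2\log^2n)$ further operations in expectation. With a separator tree of width $\tau$, its total expected cost is $\tilde O(n\tau^{\omega-1})$, the cost of one block factorization (Theorem 13). We claim no new running time for dense LO. The sparse bound improves the dependence on $\tau$ in [8, 14].
3. Every randomized method that accesses $M$ only by solves with the current Newton matrix and its adjoint needs $\Omega(\min\{\sqrt{rd},r\})$ of them for a large update in the worst case (Theorem 15).

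We keep the Nesterov–Todd (NT) system of [18] and change only its right-hand side. The gradient of the kernel is replaced by an average along a randomized fixed-point iteration, in which each block is updated at a rate that grows with the largest size it has reached. The main point of the analysis is that few blocks ever become fast.

The paper is organized as follows. Sections 2 and 3 collect the facts we need on Jordan algebras and the central path. Section 4 states the algorithm. Section 5 derives properties of the search direction, and Section 6 analyzes the random iteration. Section 7 proves the upper and lower bounds, and Section 8 concludes.

## 2 Euclidean Jordan Algebra

We follow Faraut and Korányi [10]. The identity is $e$, the inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|\cdot\|$ is the associated norm. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ0$ if $x\in\operatorname{int}\mathcal K$. The quadratic representation $P(u)$ maps $\mathcal K$ into itself for every $u$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$ for invertible $u$ and $x$.

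The algebra is an orthogonal product $\mathcal J_1\times\dots\times\mathcal J_m$ of simple algebras, with $m\le r$ and $\dim\mathcal J_i\le d$. The component of $z$ in $\mathcal J_i$ is called a *block* and is written $z_i$. For the orthant we have $d=1$ and $m=r=n$.

**Lemma 1** *For $\rho>0$, the set $\mathcal C_\rho=\{(x,s):x\succ0,\ s\succeq\rho^2x^{-1}\}$ is convex. Moreover, $\mathcal C_\rho+(\mathcal K\times\mathcal K)\subseteq\mathcal C_\rho$, and $\alpha\mathcal C_\rho=\mathcal C_{\alpha\rho}$ for $\alpha>0$.*

*Proof* For $x\succ0$ and any $u$, we have

$$P(u)x-2\rho u+\rho^2x^{-1}=P(u-\rho x^{-1})x\succeq0,$$

with equality at $u=\rho x^{-1}$. Hence $s\succeq\rho^2x^{-1}$ if and only if $s+P(u)x\succeq2\rho u$ for all $u$. The three assertions follow from this description. □

Define the Chen–Harker–Kanzow–Smale smoothing function [4] by

$$g(z)=(z^2+\rho^2e)^{1/2}.$$

It acts on each block separately.

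**Lemma 2** *The map $g$ is nonexpansive, and $(g(z)+z,\,g(z)-z)\in\mathcal C_\rho$ for all $z$. If $x\succ0$ and $s=\rho^2x^{-1}$, then $g(\frac{x-s}2)=\frac{x+s}2$.*

*Proof* Let $z=\sum_j\lambda_jc_j$ and $z'=\sum_k\lambda'_kc'_k$ be spectral decompositions. For every scalar function $f$,

$$\|f(z)-f(z')\|^2=\sum_{j,k}\big(f(\lambda_j)-f(\lambda'_k)\big)^2\langle c_j,c'_k\rangle .$$

Since $\langle c_j,c'_k\rangle\ge0$ and $\sqrt{t^2+\rho^2}$ is 1-Lipschitz in $t$, the map $g$ is nonexpansive. The other assertions are scalar identities in one Jordan frame. □

## 3 The Central Path

If SCLCP has a strictly feasible point, then for each $\mu'>0$ it has a unique strictly feasible point with $s=\mu'x^{-1}$, called the $\mu'$-center [11]. We put $\mu=\langle x,s\rangle/r$ and work in the wide neighborhood

$$\mathcal N=\Big\{(x,s):\ s=Mx+q,\quad x,s\succ0,\quad s\succeq\frac{\mu}{16}x^{-1}\Big\}.$$

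We assume that a point $(x^0,s^0)\in\mathcal N$ is given. The bounds in the abstract and introduction use the normalization $\mu^0=1$.

Let $(x,s)\in\mathcal N$, and let $w\succ0$ be its NT-scaling point, so that $P(w)s=x$. Set

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \overline M=P(w)^{1/2}MP(w)^{1/2}.$$

Then

$$\|v\|^2=r,\qquad v\succeq e/4. \tag{1}$$

For $a\in\mathcal J$, the scaled Newton system with right-hand side $2a$ is

$$d_s=\overline Md_x,\qquad d_x+d_s=2a. \tag{2}$$

A step of size $\alpha$ gives the pair

$$x_+=\sqrt\mu\,P(w)^{1/2}(v+\alpha d_x),\qquad s_+=\sqrt\mu\,P(w)^{-1/2}(v+\alpha d_s), \tag{3}$$

which satisfies $s_+=Mx_++q$.

A *solve* is one application of $(I+\overline M)^{-1}$ or of its adjoint. A single factorization of the *Newton matrix* $M+P(w)^{-1}$ serves all solves. Define

$$U=2(I+\overline M)^{-1}-I,\qquad \Gamma(a)=\|v+a\|^2-\|Ua\|^2 .$$

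A product with $U$ or $U^*$ takes one solve.

**Lemma 3** *The solution of (2) is $d_x=a+Ua$, $d_s=a-Ua$. We have $\|U\|\le1$, the function $\Gamma$ is convex, and $\langle x_+,s_+\rangle=\mu\Gamma(\alpha a)$.*

*Proof* The formulas follow by substitution. Monotonicity gives $\|a\|^2-\|Ua\|^2=\langle d_x,d_s\rangle\ge0$, and this is the quadratic part of $\Gamma$. □

## 4 Algorithm

Fix the update parameter $\theta\in(0,1)$. Constants in asymptotic notation may depend on $\theta$. Put

$$\sigma=1-\theta,\qquad \rho=\frac{\sqrt\sigma}2,\qquad \alpha=1-\frac\sigma2,$$

$$\ell=2\log_2\frac r\sigma+16,\qquad T=\frac{40\ell}\sigma,\qquad B=\frac{216\,r\ell}\sigma,$$

and define

$$a(z)=g(z)-v,\qquad F(z)=z-Ua(z).$$

The procedure below keeps a point $z$ and a weight $b_i$ for each block. All weights start at a number $\beta\ge1$. At each step the blocks are divided into groups by means of a set $S$:

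- Each $i\in S$ is a group by itself, with rate $\nu_{\{i\}}=4b_i+\|F_i(z)\|^2$.
- The blocks outside $S$, if there are any, form one group, called the *pool*, with rate $8\beta+\|F(z)\|$.

We use two versions. In the *pooled version*, $\beta=\sqrt{rd}$ and $S=\{i:b_i>2\beta\}$. In the *coordinate version*, $\beta=1$ and $S=\{1,\dots,m\}$. In both versions,

$$\nu_I\ge\max\{4b_i,\|F_i(z)\|\}\quad\text{for every group } I \text{ and every } i\in I. \tag{4}$$

**Procedure** Direction

1. Set $z:=0$, $A:=0$, $H:=0$, and $b_i:=\beta$ for all $i$.
2. While $H<T$ and $\sum_i(b_i-\beta)\le B$:
   - Put $h:=1/\sum_I\nu_I$, $A:=A+h\,a(z)$ and $H:=H+h$.
   - Draw one group $I$, with probability $h\nu_I$.
   - Put $y_i:=-F_i(z)/\nu_I$ for $i\in I$, and $y_i:=0$ otherwise.
   - For $i\in I$, set $z_i:=z_i+b_iy_i$, and then $b_i:=\max\{b_i(1+\|y_i\|^2),\|z_i\|\}$.
3. Return $\bar a:=A/H$.

**Algorithm** Large-update IPM for SCLCP

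**Input:** an accuracy $\epsilon>0$, a parameter $\theta$, and $(x^0,s^0)\in\mathcal N$.

1. Set $(x,s):=(x^0,s^0)$.
2. While $\langle x,s\rangle>\epsilon$:
   - Compute $w$ and $v$, and factor the Newton matrix.
   - Call Direction, and compute $(x_+,s_+)$ from (2) and (3) with $a=\bar a$. Repeat this with the same factorization until $(x_+,s_+)\in\mathcal N$ and $\langle x_+,s_+\rangle\le(1-\theta)\langle x,s\rangle$.
   - Set $(x,s):=(x_+,s_+)$.

We call $\bar a$ *accepted* if it passes the test in this loop. The first term of the average, $a(0)=\rho e-v$, gives Darvay's direction [7].

Randomized block updates of nonexpansive maps were studied by Combettes and Pesquet [6]. Our weights borrow the running maximum of Ivgi et al. [15] and the accumulated squares of Duchi et al. [9].

## 5 Properties of the New Search Direction

### 5.1 The Fixed-point Equation

**Lemma 4** *There is a point $z^*$ with $F(z^*)=0$ and $\sum_i\|z_i^*\|\le3r$. For every $z$,*

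$$2\langle F(z),z-z^*\rangle\ge\|F(z)\|^2, \tag{5}$$

$$\Gamma(a(z))=r\rho^2+2\langle F(z),z\rangle-\|F(z)\|^2, \tag{6}$$

$$\Gamma(a(z))+r\ge2\langle v,g(z)\rangle\ge0. \tag{7}$$

*Proof* We have $\|v+a(z)\|^2=\|z\|^2+r\rho^2$ and $Ua(z)=z-F(z)$, which gives (6). Since $\|U\|\le1$, we also have $\Gamma(a(z))\ge\|g(z)\|^2-\|g(z)-v\|^2$, which gives (7).

Let $(\hat x,\hat s)$ be the $\rho^2\mu$-center in the scaled variables. Then $\hat s=\rho^2\hat x^{-1}$ and $\hat s-v=\overline M(\hat x-v)$. Put $z^*=(\hat x-\hat s)/2$. By Lemma 2, the pair $(\hat x-v,\hat s-v)$ solves (2) with $a=a(z^*)$. Lemma 3 then gives $z^*=Ua(z^*)$, that is, $F(z^*)=0$.

By (1), (6) and (7), we get $\frac12\operatorname{tr}g(z^*)\le r(1+\rho^2)\le\frac54r$. Hence $\sum_i\|z^*_i\|\le\operatorname{tr}g(z^*)\le3r$.

Finally, the map $z\mapsto z-F(z)=Ua(z)$ is nonexpansive and fixes $z^*$. Expanding $\|z-F(z)-z^*\|^2\le\|z-z^*\|^2$ gives (5). □

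We do not need to approximate $z^*$. By the next lemma, it is enough that the average residual is a small constant in each block and the average gap is small.

**Lemma 5** *Let bars denote a weighted average over finitely many points $z$. Suppose that*

$$\max_i\|\bar F_i\|\le\frac\sigma8,\qquad \overline{\Gamma(a(z))}\le\frac{\sigma r}2. \tag{8}$$

*Then $\bar a$ is accepted.*

*Proof* By convexity and $\Gamma(0)=r$,

$$\Gamma(\alpha\bar a)\le(1-\alpha)r+\alpha\sigma r/2\le\sigma r.$$

Thus $\mu_+:=\langle x_+,s_+\rangle/r\le\sigma\mu$. Since $U\bar a=\bar z-\bar F$, we have

$$v+\alpha d_x=\alpha(\bar g+\bar z)+\big(\tfrac\sigma2v-\alpha\bar F\big),\qquad v+\alpha d_s=\alpha(\bar g-\bar z)+\big(\tfrac\sigma2v+\alpha\bar F\big).$$

By (1) and (8), the elements $\frac\sigma2v\pm\alpha\bar F$ lie in $\mathcal K$. Lemmas 1 and 2 therefore give $(v+\alpha d_x,v+\alpha d_s)\in\mathcal C_{\alpha\rho}$. Undoing the scaling, we obtain $x_+\succ0$ and $s_+\succeq\alpha^2\rho^2\mu\,x_+^{-1}$. Since $\alpha^2\rho^2\mu\ge\sigma\mu/16\ge\mu_+/16$, the new pair lies in $\mathcal N$. □

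### 5.2 Some Technical Results

A superscript $t$ denotes the value at step $t$ of Direction, and $F^t=F(z^t)$. Sums over $t$ run over all steps of one call. We write $b_i^{\rm end}$ for the final weights and put

$$W=\sum_i(b_i^{\rm end}-\beta).$$

**Lemma 6** *On every run of Direction, and for every block $i$,*

$$\sum_t\|y_i^t\|^2\le\ell,\qquad \Big\|\sum_ty_i^t\Big\|\le\ell,\qquad W\le2\sum_t\langle y^t,z^{t+1}\rangle .$$

*Proof* Fix a block and a step, and drop both indices. Let $z^+=z+by$ and $b^+$ be the new values. We have $\|z\|\le b$, and $\|y\|\le1$ by (4). Hence $b\le b^+\le2b$, and

$$\|y\|^2\le\frac{b^+}b-1\le\log_2\frac{b^+}b.$$

Moreover,

$$y=\Big(\frac{z^+}{b^+}-\frac zb\Big)+z^+\Big(\frac1b-\frac1{b^+}\Big),$$

and the last term has norm at most $b^+/b-1$. Summing over the steps bounds each of the first two quantities in the lemma by $1+\log_2(b_i^{\rm end}/\beta)$.

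The stopping rule gives $b_i^{\rm end}/\beta\le2(1+B)$. Since $\ell\le16r/\sigma$, we have $1+B\le2^{14}(r/\sigma)^2=2^{\ell-2}$. This proves the first two inequalities.

For the third, we write

$$2\langle y,z^+\rangle=\frac{\|z^+\|^2}{b^+}-\frac{\|z\|^2}b+\Big[\|z^+\|^2\Big(\frac1b-\frac1{b^+}\Big)+b\|y\|^2\Big].$$

Both terms in the bracket are nonnegative. If $b^+=\|z^+\|$, the first is at least $b^+-b$. Otherwise the second equals $b^+-b$. Summing over steps and blocks, and using $z^0=0$, completes the proof. □

We also use Bernstein's inequality in Hilbert space.

**Lemma 7** (A consequence of Theorem 3.4 in [23]) *Let $\xi_t$ be martingale differences in a Hilbert space. Suppose that almost surely $\|\xi_t\|\le c$ and the conditional expectations of $\|\xi_t\|^2$ sum to at most $V$. Then, for $u>0$,*

$$\Pr\Big[\Big\|\sum_t\xi_t\Big\|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2V+2cu/3}\Big).$$

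## 6 Analysis of the Algorithm

Lemma 8 and Theorem 9 hold for both versions of Direction. While the loop runs, $\|z_i\|\le b_i\le\beta+B$. The rates are therefore bounded, and so is the number of steps. This justifies all uses of optional stopping below. Since $h\le1/4$, the final value of $H$ is at most $T+1/4$.

Let $\mathbb E_t$ denote expectation conditional on the state before step $t$. By the sampling rule and (4),

$$\mathbb E_t\,y_i^t=-h^tF_i^t,\qquad \mathbb E_t\,b_i^t\|y_i^t\|^2\le\frac{h^t}4\|F_i^t\|^2. \tag{9}$$

**Lemma 8** *We have*

$$\mathbb E\,W+\frac12\,\mathbb E\sum_th^t\|F^t\|^2\le6r\ell, \tag{10}$$

$$\mathbb E\sum_th^t\big(\Gamma(a(z^t))-r\rho^2\big)\le0. \tag{11}$$

*Proof* Take expectations in the last inequality of Lemma 6, using $z_i^{t+1}=z_i^t+b_i^ty_i^t$ and (9). This gives

$$\mathbb E\,W+\mathbb E\sum_th^t\Big(2\langle F^t,z^t\rangle-\frac12\|F^t\|^2\Big)\le0. \tag{12}$$

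Since $W\ge0$, (11) follows from (6) and (12). By (5) and (12), the left side of (10) is at most

$$-2\,\mathbb E\sum_th^t\langle F^t,z^*\rangle=2\,\mathbb E\sum_i\Big\langle\sum_ty_i^t,\,z_i^*\Big\rangle\le2\ell\sum_i\|z_i^*\|\le6r\ell .$$

Here we used (9) and Lemmas 6 and 4. □

Thus the total growth of the weights is $O(r\log r)$ in expectation, whatever their initial value.

**Theorem 9** *The output of Direction is accepted with probability at least $\sigma/18$.*

*Proof* We bound the probabilities of three events.

First, (10) and Markov's inequality give $\Pr[W>B]\le\sigma/36$. If $W\le B$, then the loop ends with $H\ge T$.

Second, fix a block $i$ and put $V_i=\sum_t\mathbb E_t\|y_i^t\|^2$. Since $\exp(-u)\le1-u/2$ on $[0,1]$, we have

$$\mathbb E_t\exp(-\|y_i^t\|^2)\le\exp\big(-\tfrac12\mathbb E_t\|y_i^t\|^2\big).$$

Hence $\mathbb E\exp(V_i/2-\sum_t\|y_i^t\|^2)\le1$, and Lemma 6 gives $\Pr[V_i>4\ell]\le\exp(-\ell)$.

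The vectors $\xi_t=y_i^t+h^tF_i^t$ are martingale differences of norm at most $2$, and $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|y_i^t\|^2$. Stop them just before the partial sums of $V_i$ exceed $4\ell$, and apply Lemma 7 with $V=u=4\ell$. We obtain

$$\Pr\Big[\Big\|\sum_t\xi_t\Big\|>4\ell\Big]\le3\exp(-\ell).$$

By Lemma 6 and a union bound, outside an event of probability $3r\exp(-\ell)\le\sigma/36$ we have

$$\Big\|\sum_th^tF_i^t\Big\|\le5\ell=\frac{\sigma T}8\qquad\text{for all } i.$$

Third, let $X=\sum_th^t(\Gamma(a(z^t))+r)$, which is nonnegative by (7). By (11),

$$\mathbb EX\le(1+\sigma/4)\,r\,(T+1/4)\le(1+\sigma/3)\,rT.$$

Markov's inequality gives

$$\Pr[X>(1+\sigma/2)rT]\le\frac{1+\sigma/3}{1+\sigma/2}\le1-\frac\sigma9.$$

With probability at least $\sigma/9-2\sigma/36=\sigma/18$, none of the three events occurs. In that case (8) holds for the weights $h^t/H$, and Lemma 5 applies. □

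For large $d$, the plain fixed-point iteration is enough. This observation is in the spirit of [25].

**Lemma 10** *An accepted $\bar a$ can be computed deterministically with $N=\lceil48r/\sigma\rceil$ solves.*

*Proof* Put $z^0=0$ and $z^{t+1}=z^t-F(z^t)$, and average uniformly over $0\le t<N$. By (5), $\|z^N-z^*\|\le\|z^*\|\le3r$. Therefore $\|\bar F\|=\|z^N\|/N\le\sigma/8$. By (6), the average of $\Gamma(a(z^t))$ equals $r\rho^2-\|z^N\|^2/N$. Hence Lemma 5 applies. □

## 7 Iteration Complexity

We count exact real operations, including square roots and random draws. A spectral decomposition in a block of bounded dimension has unit cost.

### 7.1 The General Bound

The pooled version makes many steps on single blocks. These need no solves if we store the corresponding part of $U$. Saving products by learning part of a matrix has also been used for matrix games [16].

**Lemma 11** *The pooled version of Direction can be executed with $O(\sqrt{rd}\log r)$ solves in expectation. If $d=O(1)$, its other work is $O(r^{3/2}\log^3r)$ in expectation.*

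*Proof* Each $i\in S$ has $b_i-\beta>\beta$. So, while the loop runs,

$$|S|\le B/\beta,\qquad \sum_{i\in S}b_i\le2B.$$

We store the principal submatrices $U_{SS}$ and $(U^*U)_{SS}$. When a block enters $S$, we extend them by applying $U$, $U^*$ and $U^*U$ to an orthonormal basis of that block. Blocks never leave $S$, so this takes at most $3dB/\beta=O(\sqrt{rd}\,\ell)$ solves in all.

We also maintain $F_S$, $(U^*F)_S$ and $\|F\|^2$. Together with the weights, these determine all rates. Suppose that a step on $i\in S$ changes $z_i$ by $\delta$ and $g(z)_i$ by $\delta'$. The new residual is $F^+=F+\delta-U\delta'$. Hence $F^+_S$ and $(U^*F^+)_S$ can be computed from the stored matrices, and

$$\|F^+\|^2=\|F\|^2+\langle(F+F^+)_i,\delta\rangle-\langle(U^*F+U^*F^+)_i,\delta'\rangle .$$

Such a step needs no solve. For $d=O(1)$ it takes $O(|S|)$ operations, including the next draw. Each block of $A$ is brought up to date only when that block of $z$ changes, and once at the end.

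A step on the pool takes three solves and, for $d=O(1)$, $O(r)$ other operations. One solve gives $F$ before the step, and two give $F$ and $U^*F$ after it. Two more solves are needed at the start. By (10) and the Cauchy–Schwarz inequality, the expected number of pool steps is at most

$$\mathbb E\sum_th^t\big(8\beta+\|F^t\|\big)\le8\beta(T+1)+\sqrt{12r\ell(T+1)}=O(\sqrt{rd}\,\ell).$$

In the same way, the expected number of single-block steps is at most $8B(T+1)+12r\ell=O(r\ell^2)$. For $d=O(1)$, each of them costs $O(\sqrt r\,\ell)$. □

**Theorem 12** *Let $M$ be monotone, $(x^0,s^0)\in\mathcal N$, and $0<\epsilon<r\mu^0$. The algorithm returns a point of $\mathcal N$ with $\langle x,s\rangle\le\epsilon$ after at most*

$$\Big\lceil\frac1\theta\log\frac{r\mu^0}\epsilon\Big\rceil$$

*factorizations. Use the pooled version if $\sqrt{rd}\log r\le r$, and Lemma 10 otherwise. Then the expected number of solves per factorization is*

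$$O\big(\min\{\sqrt{rd}\log r,\ r\}\big).$$

*If $d=O(1)$, the other expected work per factorization is $O(r^{3/2}\log^3r)$.*

*Proof* Each accepted step multiplies the gap by at most $1-\theta$. By Theorem 9, the expected number of independent calls to Direction per accepted step is at most $18/\sigma$. Testing a candidate takes one solve. Lemmas 10 and 11 and Wald's identity complete the proof. □

*Example 1* Let $\mathcal K=R^n_+$, and let $M$ have the sparsity pattern of a cubic grid. With classical arithmetic, nested dissection [20] factors a Newton matrix in $O(n^2)$ operations, and a solve then takes $O(n^{4/3})$. Theorem 12 gives the expected total $O(n^2\log\frac{n\mu^0}\epsilon)$. With the same routine, the bound in [18] is larger by a factor $\sqrt n\log n$.

### 7.2 Dense and Sparse Problems on the Orthant

A *separator tree of width $\tau$* for $M$ is a rooted tree with $O(n/\tau)$ nodes and height $O(\log n)$. Its nodes partition the indices into sets of size at most $\tau$. We require that $M_{ij}=0$ unless the nodes of $i$ and $j$ lie on one path from the root. Recursive bisection produces such a tree, of width $O(\tau)$, from a tree decomposition of width $\tau$; compare [8].

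**Theorem 13** *Let $\mathcal K=R^n_+$, let $M$ be monotone, and let $(x,s)\in\mathcal N$.*

*(i) An accepted step can be computed with one matrix inversion and $O(n^2\log^2n)$ further operations in expectation.*

*(ii) If a separator tree of width $\tau$ is given, an accepted step can be computed with $\tilde O(n\tau^{\omega-1})$ operations in expectation.*

*Proof* We use the coordinate version. Its total rate is $4\sum_ib_i+\|F\|^2$, so by (10) its expected number of steps is $O(n\log^2n)$. If $U$ is stored, each step updates $F$ in $O(n)$ operations. Together with Theorem 9, this proves (i).

For (ii), we show that a step costs $\tilde O(\tau)$ after preprocessing.

*Factorization.* Order the indices by a postorder traversal, so that every subtree is an interval. Call a matrix *ancestral* if its $j$th column is supported on the node of $j$ and the ancestors of that node. Such a column has $O(\tau\log n)$ nonzero entries. Products and inverses of ancestral matrices are ancestral.

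The matrix $I+\overline M$ respects the separator tree and has positive definite symmetric part. Block Gaussian elimination from the leaves therefore has nonsingular pivots and creates fill only among ancestors. Inverting the two factors gives

$$(I+\overline M)^{-1}=RL,\qquad L\text{ and }R^T\text{ ancestral}.$$

An entry of $R^TR$ is nonzero only if its two nodes lie on one path from the root. Hence $R^TR=Z+Z^T$ with $Z$ ancestral. Put $L'=ZL$. All these computations use $O(\log^2n)$ operations on $\tau\times\tau$ blocks per node, for a total of $O(n\tau^{\omega-1}\log^2n)$.

*The residual.* Write $a=a(z)$, and maintain the vectors $La$, $L'a$ and $R^T(z+a)$. A step changes $O(\tau\log n)$ of their entries. We have

$$F=z+a-2R(La),$$

$$U^TF=2L^T\big(R^T(z+a)\big)-4L^T(L'a)-4(L')^T(La)-F.$$

So one entry of $F$ or $U^TF$ costs $O(\tau\log n)$. The update formula in the proof of Lemma 11 then maintains $\|F\|^2$ exactly.

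*Sampling.* Drawing $i$ with probability proportional to $b_i$ costs $O(\log n)$, using a tree of partial sums. It remains to draw $i$ with probability $F_i^2/\|F\|^2$. For this we use the sketch-and-rejection device of [2, 24].

Let $G$ have $p=O(\log^3n)$ rows and independent $N(0,1/p)$ entries. For a dyadic interval $I$ of indices, let $G_I$ be the corresponding columns. Fix a vector $F$. By Gaussian concentration, with probability at least $1-n^{-4}$, every $\|G_IF_I\|^2$ equals $\|F_I\|^2$ up to relative error $1/(8\lceil\log_2n\rceil)$.

Descend the dyadic tree, choosing children in proportion to these estimates. If the estimates are accurate, the leaf $i$ is reached with a computable probability $\pi_i\ge F_i^2/(2\|F\|^2)$. Keep it with probability $F_i^2/(2\|F\|^2\pi_i)$, and otherwise repeat. Each trial succeeds with probability $1/2$, and the result has exactly the required law.

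Each vector $G_IF_I$ is available in $\tilde O(\tau)$ operations, as follows. Column $j$ of $R$ is supported on a subtree interval $J_j$, and each index lies in $O(\tau\log n)$ of these intervals. Precompute $G_IR_{Ij}$ whenever $I$ meets $J_j$, at total cost $\tilde O(n\tau)$. Then

$$G_IF_I=G_I(z+a)_I-2\sum_jG_IR_{Ij}\,(La)_j .$$

The $O(\tau\log n)$ terms with $I\subseteq J_j$ are evaluated on demand. The remainder of the expression is stored and updated. This is cheap because each index lies in $O(\log n)$ dyadic intervals, and each $J_j$ meets only $O(\log n)$ dyadic intervals that it does not contain.

*Success probability.* Consider an ideal run of Direction, which samples exactly and is independent of $G$. The implemented run can be coupled to agree with it until the first state at which an estimate is inaccurate. Abort after $Cn\log^2n$ steps, or if one draw needs more than $C\log n$ trials. Apply Markov's inequality to the number of steps, and a union bound to the states of the ideal run. For large $C$ and $n$, the probability of an abort or a disagreement is at most $\sigma/36$.

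Each attempt therefore costs $\tilde O(n\tau^{\omega-1})$ and is accepted with probability at least $\sigma/36$. Bounded $n$ is covered by (i). □

### 7.3 A Lower Bound for One Newton Matrix

Take $q=e-Me$. Then $(e,e)$ is the $1$-center, and $\overline M=M$ there. We consider randomized methods that learn about $M$ only by solves with $I+M$ and its adjoint. The right-hand sides may be chosen adaptively, and all other computation is free. Solves of this kind are equivalent to products with $U$ and $U^*$.

As in [3], we use the fact that the unexplored part of a rotation-invariant random matrix remains invariant.

**Lemma 14** *There is $c_0>0$ such that the following holds for all large $p$. Let $Q$ be uniform on one of the two components of the orthogonal group $O(p)$, and let $c$ be a fixed unit vector. Make at most $c_0p$ adaptive products with $Q$ or $Q^T$. Let $V$ be the span of the vectors $\xi$ for which the pair $(\xi,Q\xi)$ has been observed. Then, with probability at least $4/5$, all $\xi\in V$ and $t\in R$ satisfy*

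$$|t|\le\sqrt{40p}\;\|(I-Q)\xi-tc\|. \tag{13}$$

*Proof* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V^\perp$ and $(QV)^\perp$. Put

$$Q_0=Q(I-\Pi),\qquad G=(I-Q_0)^{-1},\qquad \Sigma=G+G^T-I.$$

Initially $G=\Sigma=I$. Since $Q_0G=GQ_0=G-I$, we have

$$\Sigma=G^T\Pi G=G\Pi'G^T\succeq0. \tag{14}$$

We may assume that every product reveals a new pair of unit vectors $\xi\perp V$ and $u=Q\xi\perp QV$. One of them is chosen by the method. The other is conditionally uniform on the unit sphere of a subspace of dimension $p'\ge p/2$. The two cases are symmetric by (14), so suppose that $u$ is the random one.

With $\gamma=\xi^TGu$, the Sherman–Morrison formula gives

$$G^+=G+\frac{Gu\,\xi^TG}{1-\gamma}.$$

Since $G\xi=\xi$, (14) shows that $\Pi'G^T\xi$ is a unit vector. Thus $\gamma$ has density proportional to $(1-\gamma^2)^{(p'-3)/2}$. In particular, $G^+$ exists almost surely and $\mathbb E(1-\gamma)^{-4}=O(1)$.

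Let $\phi=c^T\Sigma c$. By (14), $|\xi^TGc|\le\sqrt\phi$ and $\|\Pi'G^Tc\|=\sqrt\phi$. Hence

$$\phi^+=\phi\,(1+X),\qquad X=\frac{2\langle f,u\rangle}{1-\gamma},$$

where $\|f\|\le1$ and $f$ is determined before $u$ is drawn. The fourth moments of $\langle f,u\rangle$ and $\gamma$ are $O(p^{-2})$, and $\mathbb E\langle f,u\rangle=0$. Write $1/(1-\gamma)=1+\gamma/(1-\gamma)$ and apply Hölder's inequality. Conditionally on the past, this gives $|\mathbb EX|=O(1/p)$ and $\mathbb EX^2=O(1/p)$.

After at most $c_0p$ products, it follows that $\mathbb E\phi=1+O(c_0)$ and $\mathbb E(\phi-1)^2=O(c_0)$. The first estimate holds for every fixed unit vector, so $\mathbb E\operatorname{tr}\Sigma\le2p$ when $c_0$ is small. For small $c_0$, the inequalities $\phi\ge1/2$ and $\operatorname{tr}\Sigma\le20p$ therefore each hold with probability at least $9/10$.

Assume both, and let $\xi\in V$. Then $\Pi G(I-Q)\xi=\Pi\xi=0$. Consequently,

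$$|t|\sqrt\phi=\big\|\Pi G\big((I-Q)\xi-tc\big)\big\|\le\sqrt{\operatorname{tr}\Sigma}\;\|(I-Q)\xi-tc\|,$$

which proves (13). □

**Theorem 15** *For each $\theta\in(0,1)$ there is $c_1>0$ with the following property. For all sufficiently large $r$ and all $d\ge1$, there are a symmetric cone of rank $r$, with irreducible factors of dimension at most $d$, and a random skew-adjoint operator $M$. On this instance, with $q=e-Me$, every method of the above kind that makes at most $c_1\min\{\sqrt{rd},r\}$ solves returns a feasible pair with $\langle x,s\rangle\le(1-\theta)r$ with probability at most $2/5$.*

*Proof* Let $d'=\min\{d,\lfloor\theta^2r/45^2\rfloor\}$, replaced by $1$ if it equals $2$. Put

$$k=\Big\lfloor\frac\theta{45}\sqrt{r/d'}\Big\rfloor\ge1,\qquad p=kd'+1=\Theta\big(\min\{\sqrt{rd},r\}\big).$$

Let $\mathcal L$ be $R$ if $d'=1$, and the Lorentz algebra of dimension $d'$ otherwise. Its rank is at most $2$. Take $\mathcal J=\mathcal L^{2k}\times R^N$, with $N$ chosen so that the rank is $r$.

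Let $c$ be the identity of the factor $R^N$ divided by $\sqrt N$. Let $E$ be the $p$-dimensional space spanned by $c$ and the vectors $(y_1,-y_1,\dots,y_k,-y_k,0)$ with $y_j\in\mathcal L$. Choose a uniform rotation $Q$ of $E$. Let $U$ equal $Q$ on $E$ and the identity on $E^\perp$. Almost surely $I+U$ is invertible, and we define

$$M=(I-U)(I+U)^{-1}.$$

This operator is skew-adjoint, and each solve amounts to one product with $Q$ or $Q^T$.

Given the output $(x,s)$, put $a=(x+s)/2-e$, and let $\xi$ be the projection of $a$ onto $E$. With one more product we may assume that $\xi\in V$. Let $J$ be the reflection of $E$ that sends $c$ to $-c$. The same products can be regarded as products with $JQ$ or its transpose, with the same space $V$. So, for small $c_1$, inequality (13) holds for both $Q$ and $JQ$ with probability at least $3/5$. Assume this, and suppose that the output is feasible.

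By Lemma 3,

$$s-e=(I-Q)\xi=\eta+tc,$$

where $\eta=(y_1,-y_1,\dots,y_k,-y_k,0)$ and $t=\langle c,\xi-Q\xi\rangle$. Since $s\succeq0$, we have $-e\preceq y_j\preceq e$ for each $j$, and hence $\|\eta\|^2\le4k$. Also,

$$(I-JQ)\xi=\eta+t'c,\qquad t'=\langle c,\xi+Q\xi\rangle.$$

Applying (13) to both equations gives

$$|\langle c,a\rangle|=\frac{|t+t'|}2\le\sqrt{160pk}\le18k\sqrt{d'}.$$

Since $a\succeq-e$, the factors $\mathcal L$ contribute at least $-4k$ to $\operatorname{tr}a$. As $U$ is orthogonal, we conclude that

$$\langle x,s\rangle=r+2\operatorname{tr}a\ge r-8k-36k\sqrt{rd'}\ge r-44k\sqrt{rd'}>(1-\theta)r. \qquad\square$$

## 8 Conclusion

From a point in a wide neighborhood, a large update for monotone SCLCP can be made with one Newton matrix. When that matrix is the only access to the problem, the worst-case number of solves is of order $\min\{\sqrt{rd},r\}$, up to a factor $\log r$.

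The lower bound says nothing about methods that use several matrices per update. It would be interesting to know whether a polylogarithmic number of matrices permits polynomially fewer solves. We have not tuned the constants or analyzed rounding errors.
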